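# A Sharp Growth Bound for the Shrinkage Function of Equivariant Admissible Minimax Estimators of a Multivariate Normal Mean

Claude

*Autonomous unpublished manuscript*

The mean of a $p$-variate normal distribution with identity covariance, $p\ge3$, is estimated under quadratic loss by $(1-\phi(\|X\|^2)/\|X\|^2)X$. We ask how far $\phi$ can leave Baranchik's interval $[0,2(p-2)]$ when the estimator is admissible and minimax. For fixed $p$, the suprema of $\phi(w)$ and of $-\phi(w)$ over these estimators are both shown to be asymptotic to $(32/27)^{1/4}\sqrt{p-2}\,(w/\log w)^{1/4}$ as $w\to\infty$. A single admissible minimax estimator, which is proper Bayes for $p\ge5$, reaches both extremes along sequences. In particular, it expands the observation on infinitely many shells.

*Key words and phrases:* admissible, minimax, generalized Bayes, shrinkage function, quadratic loss.

## 1. INTRODUCTION

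Suppose that $X\sim N_p(\theta,I_p)$, $p\ge3$, is observed and that $\theta$ is to be estimated with loss $\|\delta-\theta\|^2$. An estimator is minimax when its risk never exceeds $p$. We treat the orthogonally equivariant estimators $\delta_\phi(X)=(1-\phi(\|X\|^2)/\|X\|^2)X$ and call $\phi$ the shrinkage function. Baranchik (1970) proved minimaxity under two requirements: that $\phi$ be nondecreasing, and that

$$0\le\phi(w)\le2(p-2).\tag{1.1}$$

Stein (1973) replaced them by the inequality

$$4\phi'(w)+\phi(w)\{2(p-2)-\phi(w)\}/w\ge0.\tag{1.2}$$

Admissible estimators meeting both of Baranchik's requirements were given by Strawderman (1971), Berger (1976) and Faith (1978). Alam (1973) and Maruyama (1998) showed that an admissible minimax estimator can do without the first. In Maruyama's class, which contains those of Strawderman and Alam, $\phi$ may rise to a peak and then fall to a finite limit, and he argued that non-monotone shrinkage functions deserve closer study. Related work includes Efron and Morris (1976), DasGupta and Strawderman (1997), Fourdrinier, Strawderman and Wells (1998), and Maruyama and Matsuda (2024).

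It is natural to ask what becomes of the second requirement. *How large, and how negative, can the shrinkage function of an admissible minimax estimator be?* Condition (1.2) cannot answer this. For a generalized Bayes estimator with marginal density $m$, it says that $\sqrt m$ is a concave function of $\|x\|^{2-p}$, and since $m>0$ this forces (1.1). Minimaxity alone gives no bound, because the James–Stein estimator stays minimax when $\phi$ is given any value on a sufficiently short interval.

The only general bound we know comes from Brown's (1971) result that bounded risk keeps $\delta(x)-x$ bounded on the convex hull of the support of the prior. It amounts to $\phi(w)=O(\sqrt w)$. Kubokawa (2009) weakened (1.2) to another sufficient condition, and Maruyama and Strawderman (2005) obtained necessary conditions on the tail of $\phi$, under regularity assumptions, for dominating the James–Stein estimator. We know of no earlier admissible minimax estimator whose $\phi$ is negative somewhere or unbounded.

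In this paper we answer the question asymptotically in $w$, with the exact constant. Both sides of (1.1) can fail without bound, and the extreme size of $\phi$ in either direction is

$$\Omega(w)=\Big(\frac{32}{27}\Big)^{1/4}\sqrt{p-2}\,\Big(\frac{w}{\log w}\Big)^{1/4}.$$

The constant comes from an extremal problem for holomorphic functions in a strip, which we solve explicitly. Two of our tools are borrowed from deconvolution: oscillating perturbations hidden by Gaussian smoothing (Fan, 1991), and interpolation between lines in the complex plane (for example, Polyanskiy and Wu, 2019).

## 2. THE MAIN RESULT

### 2.1. The Bound and an Extremal Problem

Let $\mathcal M$ be the class of minimax estimators $\delta_\phi(x)=x+\nabla\log m(x)$, where $m$ is the everywhere finite marginal density of a spherically symmetric, possibly improper, prior. By Brown (1971), an admissible estimator agrees almost everywhere with a generalized Bayes one. If it is equivariant, the marginal, and hence the prior, is spherically symmetric. Thus every admissible minimax $\delta_\phi$ has a version in $\mathcal M$, and we always use that version.

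**THEOREM 2.1.** *Let $p\ge3$ be fixed and let $w\to\infty$.*

(A) $\sup_{\delta_\phi\in\mathcal M}|\phi(w)|\le(1+o(1))\,\Omega(w)$.

(B) *Over the admissible members of $\mathcal M$, the suprema of $\phi(w)$ and of $-\phi(w)$ are both $(1+o(1))\,\Omega(w)$.*

(C) *There is an admissible member of $\mathcal M$ with $\limsup\phi(w)/\Omega(w)=1$ and $\liminf\phi(w)/\Omega(w)=-1$. Its prior has a bounded positive density and is proper if $p\ge5$.*

(D) *If $\delta_\phi\in\mathcal M$ and the prior is a mixture of the laws $N_p(0,\lambda^{-1}(1-\lambda)I_p)$, then $\phi\ge0$ and $\limsup\phi(w)\le2\sqrt{p^2-4}$.*

The estimator in (C) satisfies $\|\delta(x)\|>\|x\|$ on infinitely many shells. Part (D) shows that this behavior cannot occur for hierarchical priors of the type used by Strawderman and Maruyama, whatever the mixing distribution.

The following picture motivates the proof. A radial ripple of frequency $k$ in the prior is damped by $e^{-k^2/2}$ in the estimator and by $e^{-k^2}$ in the risk. The total risk reduction available near radius $r$ is of order $1/r$, and it can all be spent on one ripple of width about $k\approx\sqrt{\log r}$. The amplitudes of the ripple in the prior, the estimator and the risk are the values of one holomorphic function on three parallel lines.

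Write $\gamma_\tau$ for the $N(0,\tau)$ density and $\gamma=\gamma_1$. The letters $C$ and $\eta$ denote positive constants which may change from line to line. Let $\mathcal E$ be the class of entire functions $c$ which, in each horizontal strip, satisfy a bound $|c(\sigma+iy)|\le Ce^{-\eta\sigma^2}$. Put

$$J(c)=\int_{-\infty}^\infty\{|c(\sigma+i)|^2+2|c(\sigma+2i)|\}\,d\sigma .$$

**LEMMA 2.1.** (i) *If $c\in\mathcal E$ and $|c|\le1$ on $\mathbb R$, then $|c(i)|^2\le(\sqrt3/18)J(c)$.*

(ii) *For any $J_0,\varepsilon>0$ there is $c\in\mathcal E$ with $\sup_{\mathbb R}|c|<1$, $J(c)=J_0$ and $|c(i)|^2\ge(1-\varepsilon)(\sqrt3/18)J_0$. The argument of $c(i)$ can be prescribed.*

*Proof.* With $u=\cosh(\pi z/3)$, define

$$\Lambda(z)=\frac1{(2u-1)(2u+2)},\qquad Y(z)=\frac1{(2u+1)^2}.$$

Both are positive on $\mathbb R$. The values $u_\pm$ of $u$ at $z\pm i$ satisfy $u_++u_-=u$ and $u_+u_-=u^2-3/4$. It follows that

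$$\Lambda(z+i)+\Lambda(z-i)=-Y(z),\qquad Y(z+i)Y(z-i)=\Lambda(z)^2.\tag{2.1}$$

In $|\operatorname{Im}z|<3$ the only poles of $\Lambda$ are $\pm i$, and the residue at $i$ is $1/(i\pi\sqrt3)$. Put $\lambda_0=2/\sqrt3$.

Let $h$ be bounded and continuous on $0\le\operatorname{Im}z\le2$ and holomorphic inside. Take the line $\operatorname{Im}z=1$, indented to pass above $i$. Move the integral of $h(z)\Lambda(z)$ from $\mathbb R$ to this path, and that of $h(z)\Lambda(z-2i)$ from $\mathbb R+2i$ to the same path. Only the first crosses a pole. Adding the two and using (2.1) gives

$$\lambda_0h(i)=\int\Lambda(\sigma)\{h(\sigma)+h(\sigma+2i)\}\,d\sigma+\int Y(\sigma)h(\sigma+i)\,d\sigma.\tag{2.2}$$

In particular $\int(2\Lambda+Y)=\lambda_0$.

Let $v$ be the Poisson integral in the strip with boundary values $0$ at $\sigma$ and $\log\Lambda(\sigma)$ at $\sigma+2i$. Then $-C(1+|\sigma|)\le v\le0$. The harmonic functions $v(\sigma+iy)+v(\sigma+i(2-y))$ and $\log|Y(\sigma+i(y-1))|$ grow at most linearly and, by (2.1), have the same boundary values. Hence they coincide. Let $c_*$ be holomorphic with $|c_*|=e^v$. It is continuous up to the boundary because the boundary data are smooth, and

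$$|c_*(\sigma)|=1,\qquad|c_*(\sigma+i)|^2=Y(\sigma),\qquad|c_*(\sigma+2i)|=\Lambda(\sigma).$$

Thus $|c_*(i)|=1/3$ and $J(c_*)=\lambda_0$.

To prove (i), apply (2.2) to $h=e^{i\xi z}c/c_*$ with $\xi$ real:

$$3\lambda_0e^{-\xi}|c(i)|\le\int\Lambda+e^{-2\xi}\!\int|c(\sigma+2i)|+e^{-\xi}\!\int\sqrt Y\,|c(\sigma+i)|\le\tfrac12\{\lambda_0+e^{-2\xi}J(c)\}.$$

Optimizing in $\xi$ gives $|c(i)|^2\le J(c)/(9\lambda_0)$, which is the claim.

To prove (ii), put $c_\tau(z)=(1-\tau)\int\gamma_\tau(z-t)e^{-\tau t^2}c_*(t)\,dt$ for small $\tau>0$. Then $c_\tau\in\mathcal E$ and $|c_\tau|\le1-\tau$ on $\mathbb R$. Moving the path to $\operatorname{Im}t=1$ and $\operatorname{Im}t=2$ shows that $J(c_\tau)\le e^{4\tau}\lambda_0$ and that $c_\tau(i)\to c_*(i)$ as $\tau\to0$. Multiplication by $e^{i\xi z+i\vartheta}$ multiplies both $J$ and $|c(i)|^2$ by $e^{-2\xi}$, and adjusts the argument. ∎

We use the following notation from now on. Put $P=2(p-2)$, $\nu=(p-1)/2$, $s=\|x\|$ and $\rho=\|\theta\|$, and write radial functions as functions of the radius. Set

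$$G(x)=\delta_\phi(x)-x=g(s)\,x/s,\qquad g(s)=-\phi(s^2)/s,\qquad D(\rho)=p-E_\theta\|\delta_\phi-\theta\|^2.$$

The density of $\|X\|$ is

$$q(s\mid\rho)=(s/\rho)^\nu\gamma(s-\rho)\beta(s\rho),\qquad\beta(y)=\sqrt{2\pi y}\,e^{-y}I_{p/2-1}(y).\tag{2.3}$$

The standard expansion of the Bessel function gives $\beta=1+O(y^{-1})$, $\beta'=O(y^{-2})$ and $\beta''=O(y^{-3})$. If $\omega$ is the area of the unit sphere and $F$ is the prior measure of $\rho$, then

$$s^\nu m(s)=\omega^{-1}\int\gamma(s-\rho)\beta(s\rho)\rho^{-\nu}F(d\rho).\tag{2.4}$$

For large $r$ let $\ell=\log r$ and $L=\ell^2$, and let $k$ be the large root of $k^3e^{-k^2}=1/r$. We write $\tilde O(r^{-a})$ for $O(r^{-a}\ell^C)$. Terms smaller than every power of $r$, such as Gaussian tails beyond distance $L$, are absorbed without comment. Note that $k^2\sim\ell$ and

$$k^2e^{-k^2}=\frac1{rk},\qquad\Omega(r^2)\sim2\sqrt{r/k}\;\Big(\frac{\sqrt3}{18}P\Big)^{1/2}.\tag{2.5}$$

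### 2.2. The Upper Bound

All estimates in this subsection are uniform in the estimator. The first one rests on Brown's (1971) identity for the Bayes risk.

**LEMMA 2.2.** *Every minimax $\delta_\phi$ satisfies*

$$\int_0^r\{D(s)+g(s)^2\}s^{p-1}ds\le(2P+o(1))\,r^{p-2}.$$

*Proof.* Let $r'=r+\sqrt r$ and

$$h(\theta)=\min\big[1,\{(r'/\rho)^{p-2}-1/r\}_+/(1-1/r)\big].$$

This function has compact support, and $4\int\|\nabla h\|^2\le(2P+o(1))\omega r^{p-2}$. Let $\bar m$ be the marginal of the prior density $h^2$. Minimaxity gives $E_\theta\|G\|^2\le4p$, so we may integrate $D=-E_\theta\{\|G\|^2+2G\cdot(X-\theta)\}$ against $h^2$. This yields

$$\int Dh^2\,d\theta+\int\Big\|G-\frac{\nabla\bar m}{\bar m}\Big\|^2\bar m\,dx=\int\frac{\|\nabla\bar m\|^2}{\bar m}\,dx\le4\int\|\nabla h\|^2,$$

where the last step is the Cauchy–Schwarz inequality. Both integrands on the left are nonnegative. On the ball of radius $r$ we have $h=1$, while $\bar m-1$ and $\nabla\bar m$ are $O(e^{-r/4})$. Restricting to this ball proves the lemma. ∎

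*Proof of* (D). Here $\phi(w)/w$ is the posterior mean of $\lambda$, which is nonnegative and nonincreasing in $w$. So $|g(s)|\ge(s/r)|g(r)|$ for $s\le r$, and Lemma 2.2 gives $\phi(r^2)^2\le2P(p+2)+o(1)$. ∎

Next we reduce the problem near radius $r$ to one dimension. Put

$$g_r(t)=g(r+t)1_{\{|t|\le4L\}},\qquad D_r(t)=D(r+t)1_{\{|t|\le3L\}}.$$

By Lemma 2.2, applied at $r+4L$,

$$\int(D_r+g_r^2)\,dt\le(2P+o(1))/r.\tag{2.6}$$

**LEMMA 2.3.** *Let $\delta_\phi\in\mathcal M$. Then $|g(s)|\le C(1+s)^{-1/3}$. There is a finite positive measure $\mu$ on $\mathbb R$, with mass at most $C$ in each unit interval, such that $M=\gamma*\mu$ satisfies*

$$M=1+o(1),\qquad M'=g_r+\tilde O(r^{-5/6})\qquad(|t|\le4L).\tag{2.7}$$

*Moreover,*

$$D_r=-2\gamma'*g_r-\gamma*g_r^2+\tilde O(r^{-4/3})\qquad(|t|\le3L).\tag{2.8}$$

*Proof.* The function $s+g(s)$ vanishes at $0$ and is nondecreasing, since its derivative is a posterior variance. Hence $|g|\ge|g(s)|/2$ on an interval of length $\min(1,|g(s)|/2)$ adjacent to $s$. Lemma 2.2 gives $\int_{s-1}^{s+1}g^2\le C/s$ for large $s$, so $|g(s)|\le Cs^{-1/3}$ there. Monotonicity extends the bound to all $s$.

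Since $g=(\log m)'$ is bounded,

$$E[e^{v\cdot(\theta-x)}\mid x]=e^{\|v\|^2/2}m(x+v)/m(x)\le e^{\|v\|^2/2+C\|v\|}.$$

So the part of the prior at distance more than $L$ from $x$ contributes a fraction $O(e^{-\eta L^2})$ of $m(x)$ to $m(x)$ and $\nabla m(x)$.

Let $\tilde m(t)=(r+t)^\nu m(r+t)/\{r^\nu m(r)\}$. Then $\tilde m'/\tilde m=g(r+t)+\nu/(r+t)$. By Lemma 2.2 and the Cauchy–Schwarz inequality, $\tilde m=1+\tilde O(r^{-1/2})$ for $|t|\le5L$. Define $\mu$ by restricting $\rho^{-\nu}F(d\rho)/\{\omega r^\nu m(r)\}$ to $|\rho-r|\le5L$ and translating by $-r$. Formula (2.4) bounds its mass on unit intervals. It also gives $M=\tilde m+\tilde O(r^{-2})$ and $M'=\tilde m'+\tilde O(r^{-2})$ for $|t|\le4L$. Together with $g_r=O(r^{-1/3})$, this proves (2.7).

Finally, in polar coordinates,

$$D(\rho)=\int\big[2g(s)s^{p-1}\partial_s\{s^{1-p}q(s\mid\rho)\}-g(s)^2q(s\mid\rho)\big]ds.$$

For $s$ and $\rho$ within $4L$ of $r$, (2.3) gives $q=\gamma(s-\rho)+\tilde O(r^{-1})$ and $s^{p-1}\partial_s(s^{1-p}q)=\gamma'(s-\rho)+\tilde O(r^{-1})$. This proves (2.8). ∎

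*Proof of* (A). Consider the entire function $U=\gamma_3''*\mu=\gamma_2'*M'=\gamma*(\gamma'*M')$. It satisfies

$$|U(t+iy)|\le C(1+y^2)e^{y^2/6}.\tag{2.9}$$

*Step 1: three lines.* We use $\gamma_\tau(t+i\tau k)=e^{\tau k^2/2}e^{-ikt}\gamma_\tau(t)$. Throughout this step, $|t|\le L$.

Since $\gamma_3''(z)=(z^2/9-1/3)\gamma_3(z)$ and $\gamma_3*\mu=1+o(1)$, positivity of $\mu$ gives

$$|U(t+3ik)|\le(1+o(1))\,k^2e^{3k^2/2}.\tag{2.10}$$

Next, $U(t+2ik)=e^{k^2}(K*M')(t)$, where $K(t)=\{e^{-ikt}\gamma_2(t)\}'$. By (2.7) we may replace $M'$ by $g_r$ with an error $\tilde O(r^{-5/6})$ in the convolution. The Fourier transform of $K$ has modulus $|\xi|e^{-(\xi+k)^2}$, and that of the real function $g_r$ has even modulus. Also

$$\sup_\xi\tfrac12\xi^2\{e^{-2(\xi+k)^2}+e^{-2(\xi-k)^2}\}\sim k^2/2.$$

Plancherel's theorem therefore gives

$$\int_{-L}^L|U(t+2ik)|^2dt\le k^2e^{2k^2}\Big\{\tfrac12\int g_r^2+o(1/r)\Big\}.\tag{2.11}$$

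For the third line put $V_jh(t)=\int\gamma(t-v)e^{ijkv}h(v)\,dv$, so that $|U(t+ik)|=e^{k^2/2}|V_1(\gamma'*M')(t)|$. We have

$$\int\gamma(t-v)\gamma(v-y)e^{ijkv}dv=\gamma_2(t-y)\,e^{ijk(t+y)/2-j^2k^2/4}.$$

This identity and its derivative in $y$ show that $V_j$ damps $\gamma*h$ by the factor $e^{-j^2k^2/4}$ and damps $\gamma'*h$ by $O(jke^{-j^2k^2/4})$. Since $e^{-k^2/4}=\tilde O(r^{-1/4})$, (2.6)–(2.8) give

$$V_1D_r=-2V_1(\gamma'*M')+\tilde O(r^{-13/12}),\qquad V_jD_r=\tilde O(r^{-4/3})\quad\text{uniformly in }j\ge2.$$

Now we use $D_r\ge0$. Integrate $\gamma(t-v)D_r(v)$ against the nonnegative Fejér kernel

$$1+2\sum_{j=1}^n\Big(1-\frac j{n+1}\Big)\cos j(kv+\vartheta),\qquad n=\lceil\ell\rceil.$$

A suitable choice of $\vartheta$ gives $|V_1D_r|\le(\tfrac12+o(1))\,\gamma*D_r+\tilde O(r^{-4/3})$. Consequently

$$|U(t+ik)|\le e^{k^2/2}\big\{(\tfrac14+o(1))(\gamma*D_r)(t)+\tilde O(r^{-13/12})\big\}.\tag{2.12}$$

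*Step 2: use of Lemma 2.1.* Define

$$c(z)=k^{-2}e^{3k^2/2}e^{ikZ}U(Z)\,e^{-z^2/\ell},\qquad Z=k(3i-z).$$

By (2.9), $c\in\mathcal E$, and the part of the strip $0\le\operatorname{Im}z\le2$ with $|\operatorname{Re}z|\ge L/k$ is negligible. Since $k^{-3}e^{k^2}=r$, the bounds (2.10)–(2.12) become

$$\sup_{\mathbb R}|c|\le1+o(1),\qquad\int|c(\sigma+i)|^2\le\frac r2\int g_r^2+o(1),\qquad\int|c(\sigma+2i)|\le\frac r4\int D_r+o(1).$$

By (2.6), $J(c)\le P+o(1)$. Lemma 2.1(i), applied to $c/\max(1,\sup_{\mathbb R}|c|)$, gives

$$|c(i)|^2\le(\sqrt3/18)P+o(1).\tag{2.13}$$

We need two further bounds on $c$. By (2.12), $|c|\le Ck$ on $\mathbb R+2i$, and so on the whole strip. The Poisson formula gives $|c|\le C$ for $0\le\operatorname{Im}z\le7/4$, so $c'$ is bounded on the segment from $i/2$ to $3i/2$.

*Step 3: recovery of $g(r)$.* Let $Q=\gamma_2*M'=\gamma_3'*\mu$, so that $Q'=U$. The identity $\int\gamma_3(t+iy)\gamma_2(y)\,dy=\gamma(t)$ gives $M'(0)=\int Q(iy)\gamma_2(y)\,dy$. Put

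$$\Psi(y)=\int_y^\infty\gamma_2\le\min\{e^{-y^2/4},\,2\gamma_2(y)/y\}\qquad(y>0).$$

Integration by parts yields

$$|M'(0)|\le|Q(0)|+2\int_0^\infty|U(iy)|\Psi(y)\,dy.\tag{2.14}$$

By (2.6)–(2.8),

$$(\gamma*|\gamma'*M'|)(t)=\tilde O(r^{-5/6})\qquad(|t|\le L).\tag{2.15}$$

Thus $Q(0)$ differs by $\tilde O(r^{-5/6})$ from the average of $Q$ over $[-L,L]$. By (2.6), (2.7) and the Cauchy–Schwarz inequality, this average is $O((rL)^{-1/2})$. Hence $Q(0)=o((rk)^{-1/2})$.

Also by (2.15), $|U(iy)|\le e^{y^2/2}\tilde O(r^{-5/6})$, so the range $y\le k$ contributes $\tilde O(r^{-7/12})$ to (2.14). By (2.9), the range $y\ge3k$ contributes $\tilde O(r^{-3/4})$. For $y=2k+v$ with $|v|\le k$ we have

$$|U(iy)|\le k^2e^{k^2/2+kv}|c(i-iv/k)|,\qquad\gamma_2(y)=\gamma_2(v)e^{-k^2-kv}.$$

By the last two bounds of Step 2, this range contributes at most

$$2ke^{-k^2/2}\int_{-k}^k\frac{2k}{2k+v}|c(i-iv/k)|\gamma_2(v)\,dv=2(rk)^{-1/2}\{|c(i)|+o(1)\}.$$

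Finally $|\phi(r^2)|=r|M'(0)|+\tilde O(r^{1/6})$ by (2.7). Now (2.13) and (2.5) prove (A). ∎

### 2.3. Admissibility and Minimaxity of the Extremal Estimators

Admissibility will follow from this result of Brown (1971).

**THEOREM 2.2.** *A generalized Bayes estimator with a spherically symmetric prior is admissible if $\delta(x)-x$ is bounded and $\int_1^\infty\{s^{p-1}m(s)\}^{-1}ds=\infty$.*

Suppose that a member of $\mathcal M$ has a prior density satisfying

$$f(\rho)\le C(1+\rho)^{-(P-3/4)}.\tag{2.16}$$

Then $m$ obeys a bound of the same form. Since $P-3/4\ge p-2$, and $g$ is bounded by Lemma 2.3, the estimator is admissible. The prior is proper for $p\ge5$, because then $P-3/4>p$.

We record two facts about $S=-2\operatorname{div}G-\|G\|^2$, which satisfies $E_\theta S(X)=D(\rho)$ by Stein's identity.

*Locality.* Suppose that two prior densities lie between $\eta(1+\rho)^{-P}$ and $C$. Their marginals are at least $\eta(1+s)^{-P}$ and have bounded derivatives, so $G$ and $S$ grow at most polynomially. If the densities agree within distance $d$ of a point $x$, Gaussian tail bounds show that the corresponding values of $G$, $S$ and $D$ at that point differ by $O((1+\|x\|)^Ce^{-d^2/16})$.

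*Smooth priors.* Let $A$ be Lipschitz, with $0\le A<P$ and $A$ a multiple of $s^2$ near $0$. Put $f_A=e^V$, where $V(\theta)=-\int_0^\rho A(s)\,ds/s$. Differentiation of the convolution gives $G=E[\nabla V\mid x]$ and $\nabla G=E[\nabla^2V\mid x]+\operatorname{Cov}(\nabla V\mid x)$. Hence

$$S(x)=E[B(\rho)\mid x]-\operatorname{tr}\operatorname{Cov}(\nabla V\mid x),\qquad B(\rho)=\frac{2A'(\rho)}\rho+\frac{A(\rho)\{P-A(\rho)\}}{\rho^2}.\tag{2.17}$$

As $\nabla V$ is bounded, the posterior density of $z=\theta-x$ lies between constant multiples of $e^{-\|z\|^2/2\mp C\|z\|}$. So the last term of $S$ is at most a constant times the squared supremum of $\|\nabla^2V\|$ on a ball about $x$, plus a Gaussian tail in the radius of that ball.

Call a spherically symmetric prior density *regular* if it has the following properties:

- it lies between $\eta(1+\rho)^{-P}$ and $C$;
- outside some ball it is a multiple of $\rho^{-A_0}$, with $P-1/2\le A_0<P$;
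- its Bayes estimator has $D(\rho)\ge\eta(1+\rho)^{-2}$ for all $\rho$.

Regular densities satisfy (2.16). To see that one exists, take $A(s)=(P-1/2)\min(1,s^2/R^2)$. Then $B\ge\eta(R+\rho)^{-2}$ and $\|\nabla^2V\|\le C(R+\rho)^{-2}$, with constants free of $R\ge1$. By (2.17), $S\ge\eta(R+s)^{-2}-C(R+s)^{-4}$, so $f_A$ is regular for large $R$.

**LEMMA 2.4.** *Fix a regular density $f_0$, a number $\varepsilon\in(0,1/4)$ and a sign $\pm$. There is $\kappa>0$ such that, for every sufficiently large $r$, some regular density $f$ has these properties:*

(a) $f=f_0$ *for* $\rho\le\kappa r$;

(b) $f\le\rho^{-(P-3/4)}$ *for* $\rho>\kappa r$;

(c) *its Bayes estimator satisfies* $\pm\phi(r^2)\ge(1-2\varepsilon)\Omega(r^2)$.

*Proof.* Constants may now depend on $f_0$ and $\varepsilon$, but not on $r$. By Lemma 2.1(ii), choose $c\in\mathcal E$ with

$$\alpha=\sup_{\mathbb R}|c|<1,\qquad J(c)=P-3\varepsilon,\qquad\pm\operatorname{Im}c(i)=|c(i)|\ge\{(1-\varepsilon)(\sqrt3/18)J(c)\}^{1/2}.$$

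Put

$$\Gamma_0(\sigma)=|c(\sigma+i)|^2+2|c(\sigma+2i)|,\qquad\Gamma(\sigma)=\Gamma_0(\sigma)+\frac\varepsilon{\pi(1+\sigma^2)}.$$

Then $\int\Gamma=P-2\varepsilon$ and $\Gamma\le C/(1+\sigma^2)$. Also $\Gamma$ is Lipschitz with $|\Gamma'|\le C\Gamma$ almost everywhere.

*Step 1: concentrating the risk reduction near $r$.* Let $A_0$ be the tail exponent of $f_0$. Define a continuous function $A$ in four pieces:

- $A(s)=A_0\min(1,s^2)$ for $s\le s_1$;
- $sA'=-A(P-A)/4$ for $s_1\le s\le r-\sqrt r$, with $s_1$ chosen so that $A(r-\sqrt r)=\varepsilon$;
- $A'(r+t)=\Gamma(t/k)/k$ for $|t|\le\sqrt r$;
- $A$ is constant for $s\ge r+\sqrt r$.

The ratio $s_1/(r-\sqrt r)$ does not depend on $r$. Let $\kappa$ be half of it. The final value of $A$ tends to $P-\varepsilon$ from below, so it lies in $[P-1/2,P)$ for large $r$. Let $f_1$ be the multiple of $f_A$ which agrees with $f_0$ between a fixed radius and $s_1$. The subscript $1$ will refer to this prior.

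By construction $B\ge\eta(1+\rho)^{-2}$ everywhere, and $B(r+t)\ge2\Gamma(t/k)/\{k(r+t)\}$ for $|t|\le\sqrt r$. Also $\|\nabla^2V\|=O(1/(k\rho))$ for $\rho\ge\kappa r/8$. Hence the last term of $S$ in (2.17) is $O(k^{-2}s^{-2})$ for $s\ge\kappa r/4$. Take expectations in (2.17) and use $|\Gamma'|\le C\Gamma$. We obtain

$$D_1(\rho)\ge\eta\rho^{-2}\quad(\rho\ge\kappa r/2),\qquad D_1(r+t)\ge(1-o(1))\frac2{rk}\Gamma(t/k)\quad(|t|\le3L).\tag{2.18}$$

The formulas for $G$ and $\nabla G$ show that $g_1$ and $g_1'$ are $O(1/r)$ within $4L$ of $r$. Moreover $m_1(r)/f_1(r)=1+O(1/r)$.

*Step 2: adding a ripple.* Let

$$T(t)=2\operatorname{Re}\sum_{j=1}^n\{c(t/k)e^{ikt}\}^j.$$

Comparison with the Poisson kernel gives $1+T\ge(1-\alpha)/(1+\alpha)-2\alpha^{n+1}/(1-\alpha)$. Fix $n$ so that this bound is positive, and put

$$f_2(\rho)=f_1(\rho)+(r/\rho)^\nu f_1(r)\,T(\rho-r)\,1_{\{|\rho-r|\le L\}}.$$

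Since $f_1(r+t)/f_1(r)\to1$ uniformly for $|t|\le L$, we have $\eta f_1\le f_2\le Cf_1$ for large $r$.

Let $H=\gamma*T$, and write $\sigma=t/k$. For $h$ entire and bounded in horizontal strips, a shift of the path gives

$$\{\gamma_\tau*(he^{i\xi\,\cdot})\}(t)=e^{i\xi t-\tau\xi^2/2}\int\gamma_\tau(v)h(t+v+i\tau\xi)\,dv.\tag{2.19}$$

So the harmonics $j\ge2$ contribute $\tilde O(r^{-2})$ to $H$ and its derivatives. For $d=0,1,2$,

$$H^{(d)}(t)=2e^{-k^2/2}\operatorname{Re}\{(ik)^db_d(\sigma)e^{ikt}\}+\tilde O(r^{-2}),\tag{2.20}$$

where $b_d$ is entire and $b_d(z)=c(z+i)+O(k^{-1}e^{-\eta(\operatorname{Re}z)^2})$ in each horizontal strip. In particular $H^{(d)}=\tilde O(r^{-1/2})$.

Write $m_2(r+t)=m_1(r+t)\{1+\psi(t)\}$. By (2.4),

$$\psi(t)=\frac{r^\nu f_1(r)}{(r+t)^\nu m_1(r+t)}\int_{-L}^L\gamma(t-v)\,\beta\big((r+t)(r+v)\big)\,T(v)\,dv.$$

For $|t|\le4L$ the prefactor is $1+\tilde O(r^{-1})$ and the integral is $H+\tilde O(r^{-2})$. Both statements may be differentiated twice. Hence $\psi^{(d)}=H^{(d)}+\tilde O(r^{-3/2})$ for $d=0,1,2$.

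With $\chi=\psi'/(1+\psi)$ we have $g_2=g_1+\chi$. So, for $|t|\le4L$,

$$S_1-S_2=2\chi'+\chi^2+2\chi\{g_1+(p-1)/s\}=2H''-2HH''-H'^2+\tilde O(r^{-3/2}).$$

By (2.3), for $|t|\le3L$,

$$D_1(r+t)-D_2(r+t)=\{\gamma*(2H''-2HH''-H'^2)\}(t)+\tilde O(r^{-3/2}).$$

Put $E(\sigma)=k^{-1}e^{-\eta\sigma^2}$. Applying (2.19) with $\tau=2$ to $\gamma*H''=\gamma_2*T''$, and using (2.5), we get

$$|2\gamma*H''|\le\frac4{rk}\{|c(\sigma+2i)|+O(E)\}+\tilde O(r^{-2}).$$

Now insert (2.20) into the quadratic terms. Their parts of frequency $2k$ are damped by $e^{-2k^2}$, again by (2.19). The remaining parts give

$$\gamma*(-2HH''-H'^2)=\frac2{rk}\{|c(\sigma+i)|^2+O(E)\}+\tilde O(r^{-2}).$$

Combining these estimates with (2.18), we obtain, for $|t|\le3L$ and large $r$,

$$D_2(r+t)\ge\frac2{rk}\{(1-o(1))\Gamma(\sigma)-\Gamma_0(\sigma)-O(E)\}-\tilde O(r^{-3/2})\ge\frac\eta{rk(1+\sigma^2)}.$$

For $|\rho-r|\ge3L$ and $\rho\ge\kappa r/2$, locality gives $D_2=D_1+o(\rho^{-2})$. Thus $D_2\ge\eta\rho^{-2}$ for all $\rho\ge\kappa r/2$.

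*Step 3: conclusion.* Let $f=f_0$ for $\rho\le\kappa r$ and $f=f_2$ for $\rho>\kappa r$. Then $f=f_2$ outside a fixed ball. Apply locality, comparing $f$ with $f_0$ for $\rho\le\kappa r/2$ and with $f_2$ for $\rho\ge\kappa r/2$. This shows that $f$ is regular, and (a) holds by definition.

For $\rho>\kappa r$ we have $f\le Cf_1\le C\rho^{-(P-1/2)}$, because $A\ge P-1/2$ on $[1,\infty)$ except on an interval whose endpoints have bounded ratio. This gives (b) for large $r$. Finally, by (2.20),

$$\phi(r^2)=-rH'(0)+\tilde O(1)=2\sqrt{r/k}\,\{\operatorname{Im}c(i)+o(1)\},$$

and (c) follows from (2.5). ∎

*Proof of* (B) *and* (C). A regular density satisfies (2.16), so its Bayes estimator is admissible and minimax. Thus (B) follows from Lemma 2.4 and (A).

For (C), start from a regular density $f^{(0)}$ and apply Lemma 2.4 repeatedly, with $\varepsilon_j\to0$ and alternating signs. This produces regular densities $f^{(j)}$ and radii $r_j$. Choose $r_j$ so large that $\kappa_jr_j\ge j$ and

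$$|\phi^{(j)}(r_i^2)-\phi^{(j-1)}(r_i^2)|\le2^{-j}\qquad(i<j),$$

which locality permits. By (a), the $f^{(j)}$ converge pointwise to a positive density $f$. By (a) and (b), all of them, and hence $f$, satisfy (2.16) with one constant.

By dominated convergence, the Bayes estimators converge pointwise to the Bayes estimator $\delta_\phi$ for $f$. By Fatou's lemma its risk is at most $p$. Hence $\delta_\phi\in\mathcal M$, and (2.16) shows that it is admissible, and proper Bayes for $p\ge5$.

Moreover $|\phi(r_j^2)-\phi^{(j)}(r_j^2)|\le1$. Therefore (c) gives $\limsup\phi/\Omega\ge1$ and $\liminf\phi/\Omega\le-1$, and (A) turns both inequalities into equalities. ∎
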